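\documentclass{scrartcl}

\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\nor{\lVert}{\rVert}
\DeclarePairedDelimiterX{\pair}[2]{\langle}{\rangle}{#1, #2}

\numberwithin{equation}{section}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{maincor}[mainthm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[lem]{Remark}

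\title{A critical angle for local\\ cyclical quasi-monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Pascale and Pegon proved that the cyclically quasi-monotone operators on $\R^d$ are those which have a quasi-convex potential. We study what remains of this integrability for continuous nonvanishing fields that only have local potentials. For $d\ge3$ these need not glue, and the extent of the failure is governed by a critical angle. Let $T$ be a smooth nonvanishing field whose derivative is positive definite on $T^\perp$, and measure the asymmetry of this derivative by an angle. There is a universal $\theta_*\in[\pi/6,\pi/2)$ such that, in dimension three, $T$ is near a given point a uniform limit of fields with local potentials if its angle at that point is below $\theta_*$, and is not if it is above. In every dimension $d\ge3$, the obstruction above $\theta_*$ persists and local approximation is possible for small angles. The exact value of $\theta_*$ is not determined. As an application, for continuous demand functions with three goods, finitely many observations near a budget cannot refute local utility maximization if the Slutsky matrix is definite and moderately asymmetric, but can if it is strongly asymmetric.
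\end{abstract}

{\small
\noindent\textit{Keywords:} Quasi-convex functions, cyclical quasi-monotonicity, integrability, Slutsky matrix, revealed preference, geometric rigidity, Heisenberg group.

\smallskip
\noindent\textit{MSC 2020:} Primary 26B25, 47H05; Secondary 53C17, 58A30, 91B42.\par}

\tableofcontents

\section{Introduction}

By Rockafellar's theorem \cite{Roc66}, cyclical monotonicity is the condition for an operator to have a convex potential. For a continuous vector field on a convex open set, it can be checked locally: two local potentials differ by a constant, so they glue. The condition is also stable under limits. Hence a smooth field can be approximated by fields with local convex potentials only if its derivative is symmetric.

De Pascale and Pegon \cite{DP26} recently obtained the quasi-convex form of Rockafellar's theorem, and pointed out the one part of the convex theory that is lost: the potential is no longer unique. This is the part on which gluing rests. It raises the question of what the existence of \emph{local} quasi-convex potentials implies. The question belongs to the integrability problem of demand theory \cite{Sam50}, where the conditions of Antonelli and Slutsky are local and the axioms of revealed preference are global.

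A nonvanishing $C^1$ field $T$ with local potentials has a derivative which is symmetric on $T^\perp$. For limits of continuous fields with local potentials, one could expect this symmetry to persist, as in the convex case. One could also expect that only quasi-monotonicity persists. We show that neither is true. Symmetry is lost, but a universal bound on the asymmetry remains. In dimension three, this bound is the only local obstruction, apart from the case of equality.

\paragraph{Setting and definitions}
Throughout, $d=n+1\ge3$. A \emph{field} on $U\subseteq\R^d$ is a continuous map $T\colon U\to\R^d\setminus\{0\}$. As in \cite{DP26}, a step from $x$ to $y$ is \emph{ascending} if $\pair{T(x)}{y-x}>0$, and a path or cycle is ascending if all its steps are. The field is \emph{cyclically quasi-monotone} (CQM) if it has no ascending cycle, and \emph{quasi-monotone} if it has none of length two. By the main theorem of \cite{DP26}, $T$ is CQM if and only if it has a \emph{potential}, that is, a lower semicontinuous quasi-convex function $f$ such that $T(x)$ is normal to $\{f\le f(x)\}$ at every $x\in U$.

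\begin{dfn}[Local CQM, approximability]
A field on an open set is \emph{locally CQM} if every point has a neighborhood on which it is CQM, or equivalently on which it has a potential. A field is \emph{approximable} on an open set $V$ if it is a uniform limit of locally CQM fields on $V$.
\end{dfn}

\begin{dfn}[Angle]
Let $T$ be a $C^1$ field. Denote by $S_x$ and $W_x$ the symmetric and skew-symmetric parts of the form $(u,v)\mapsto\pair{DT(x)v}{u}$ on $T(x)^\perp$. We call $T$ \emph{definite} if every $S_x$ is positive definite. Its \emph{angle} $\theta_T(x)\in[0,\pi/2)$ is then given by
\[
\tan\theta_T(x)\coloneqq\max\{W_x(u,v): S_x(u,u)=S_x(v,v)=1\}.
\]
\end{dfn}

The angle is unchanged by affine changes of variables and by multiplication of $T$ by a positive $C^1$ function. It vanishes exactly where the Frobenius condition holds. A vector $e$ is an \emph{orienting direction} if $\pair{T}{e}>0$ everywhere. Such a vector always exists locally.

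\paragraph{Main result}

\begin{mainthm}\label{thmA}
There exist a universal angle $\theta_*\in[\pi/6,\pi/2)$ and, for each $d\ge3$, an angle $\theta_d>0$ with the following properties. Let $T$ be a smooth definite field on an open set $U\subseteq\R^d$, and let $x\in U$.
\begin{enumerate}[label=(\arabic*)]
\item \emph{(Flexibility)} If $\theta_T<\theta_d$ on $U$ and $T$ has an orienting direction, then $T$ is approximable on every open set $V\Subset U$.
\item \emph{(Rigidity)} If $\theta_T(x)>\theta_*$, then $T$ is approximable on no neighborhood of $x$.
\item \emph{(Sharp threshold)} If $d=3$ and $\theta_T(x)<\theta_*$, then $T$ is approximable on some neighborhood of $x$.
\end{enumerate}
\end{mainthm}

The hardest assertion is $\theta_*<\pi/2$. It follows from a rigidity theorem in which a large cycle forces arbitrarily small ones. Write points of $\R^3$ as $(z,w)\in\R^2\times\R$, let $J$ be the rotation of $\R^2$ by $\pi/2$, and set $Q_r\coloneqq\{\abs z\le r,\ \abs w\le r^2\}$.

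\begin{mainthm}\label{thmB}
There exists $\eps_0>0$ with the following property. If $p\colon Q_1\to\R^2$ is continuous, $\abs{p(z,w)-Jz}\le\eps_0$ on $Q_1$, and the field $(p,-1)$ is quasi-monotone, then this field has ascending cycles of length three and of arbitrarily small diameter in $Q_{1/2}$.
\end{mainthm}

\begin{rmk}[Nonlocality]
The failure of gluing can be total. For every $d\ge3$, there is a locally CQM field on $\R^d$ for which an ascending path leads from any point to any point (Corollary~\ref{cor_nonlocal}).
\end{rmk}

\begin{rmk}[What is left open]
The angle $\theta_*$ is defined in \eqref{def_theta}, but we do not compute it, and our upper bound is not explicit. Theorem~\ref{thmA} does not cover the case $\theta_T(x)=\theta_*$, nor, when $d\ge4$, the angles between $\theta_d$ and $\theta_*$.
\end{rmk}

\paragraph{Application to revealed preferences}
Consider $d$ goods, the last one being the numeraire. A \emph{budget} $(z,m)\in(0,\infty)^n\times(0,\infty)$ consists of prices $(z,1)$ and an income $m$. A \emph{demand} on an open set of budgets is a continuous map $Y$ into $(0,\infty)^d$ with $\pair{(z,1)}{Y(z,m)}=m$. We call it \emph{locally rational} if every budget has a neighborhood on which the choices are rationalized by a utility function, in the strict sense of \cite{DP26}: bundles that are strictly cheaper than the chosen one are strictly worse. If $Y$ is smooth, its Slutsky matrix is
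\[
\Sigma_{ij}\coloneqq\partial_{z_j}Y_i+Y_j\,\partial_mY_i\qquad(1\le i,j\le n).
\]
When $\sym\Sigma$ is negative definite, the \emph{Slutsky angle} is the angle of the form $-\Sigma$, defined as above.

\begin{maincor}\label{corC}
Let $Y$ be a smooth demand on an open set $U$, with $\sym\Sigma$ negative definite. Say that $Y$ \emph{passes all finite tests} on an open set $V\subseteq U$ if, for every finite $F\subseteq V$, some locally rational demand on $V$ coincides with $Y$ on $F$.
\begin{enumerate}[(i)]
\item If the Slutsky angle is below $\theta_d$ on $U$, then $Y$ passes all finite tests on every open $V\Subset U$.
\item If it exceeds $\theta_*$ at a budget, then $Y$ fails a finite test on every open neighborhood of that budget in $U$.
\item If $d=3$ and it is below $\theta_*$ at a budget, for instance below $30^\circ$, then $Y$ passes all finite tests on some neighborhood of that budget.
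\end{enumerate}
\end{maincor}

\paragraph{Related works}
The integration of demands with a symmetric negative semidefinite Slutsky matrix is due to Hurwicz and Uzawa \cite{HU71}, and was extended to locally Lipschitz demands by Hosoya \cite{Hos22}. Kihlstrom, Mas-Colell and Sonnenschein \cite{KMS76} related definiteness without symmetry to the weak axiom, and Aguiar and Serrano \cite{AS17} used the size of the asymmetry to measure irrationality. For operators, differentiable maps are treated in \cite{CR05} and Lipschitz CQM fields in \cite{DP25}. Yao \cite{Yao20} proved the Frobenius theorem for log-Lipschitz distributions. These integrability results rely on regularity that we do not assume, while \cite{DP26} needs no regularity but has a global hypothesis. For the local character of cyclical monotonicity without continuity, see \cite{AK14}.

In foliation theory, it is known that a continuous plane field may have local integral surfaces without being tangent to a foliation \cite{BI08,Mas26}, and that branched surfaces can carry contact structures \cite{OS09}. Our two constructions use this mechanism, and the cyclic orders in the first one resemble those of triangulated circle bundles \cite{Mne19}. The additional requirement here is that the leaves be convex, and it is the source of the critical angle. The proof of Theorem~\ref{thmB} takes its plan (truncate, then apply a Korn inequality) from geometric rigidity \cite{Joh61,FJM02}. It uses a stopping time of David--Semmes type \cite{DS91} and the kinetic formulation of conservation laws \cite{LPT94}. Linear Korn inequalities on Carnot groups are known \cite{IV10}, but we need a nonlinear one.

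\paragraph{Structure of the proof and organization of the paper}
Section~\ref{sec_prelim} defines $\theta_*$ through linear fields and gives two criteria for a field to be locally CQM. In Section~\ref{sec_flex}, a tiling of $\R^3$ by truncated hexagonal pyramids gives $\theta_*\ge\pi/6$, and a softer construction handles small angles in all dimensions. Section~\ref{sec_rigid} proves Theorem~\ref{thmB} and then Theorem~\ref{thmA}. Section~\ref{sec_app} proves Corollary~\ref{corC}.

\section{Slopes and locally cyclically quasi-monotone fields}\label{sec_prelim}

\subsection{Slopes and linear models}

If $T$ has an orienting direction, a linear change of variables and a positive rescaling put it in the form $T=(p,-1)$, where $x=(z,w)\in\R^n\times\R$ and $p(x)\in\R^n$. We call $p$ a \emph{slope}, and apply to it the vocabulary of fields. In particular, slopes are continuous. A step from $(z,w)$ to $(z',w')$ is ascending when
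\[
w'<w+p(z,w)\cdot(z'-z).
\]
If $p$ is $C^1$ and $T^\perp$ is parametrized by $v\mapsto(v,p\cdot v)$, the form $S_x+W_x$ has the matrix
\[
A(p)\coloneqq D_zp+\partial_wp\otimes p,\qquad A(p)_{ij}=\partial_jp_i+p_j\partial_wp_i.
\]
Its symmetric part
\begin{equation}\label{def_S}
S(p)=\sym D_zp+\tfrac12\partial_w(p\otimes p)
\end{equation}
is defined as a distribution for every locally bounded measurable $p$. The \emph{blow-up} of $p$ at $x=(z,w)$ and scale $r$ is
\[
p_{x,r}(\xi,\tau)\coloneqq\frac{p(z+r\xi,\;w+r\,p(x)\cdot\xi+r^2\tau)-p(x)}{r}.
\]
It is the same field written in other affine coordinates $(\xi,\tau)$, which we call the \emph{frame} $(x,r)$. Ascending steps, $A$ and $S$ are unchanged when a slope is written in any such frame.

Let $\cA$ be the set of $2\times2$ matrices $A$ such that the slope $(z,w)\mapsto Az$ is approximable near the origin of $\R^3$. This slope is invariant under the dilations $p\mapsto r\,p(z/r,w/r^2)$, so it is then approximable on every bounded open set. Hence $\cA$ is closed. It contains $I$. By linear changes of variables, it is invariant under $A\mapsto\lambda L^\top AL$ for $\lambda>0$ and $L$ invertible. We define
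\begin{equation}\label{def_theta}
\theta_*\coloneqq\max\{\theta\in[0,\pi/2]:(\cos\theta)I+(\sin\theta)J\in\cA\}.
\end{equation}

\begin{lem}\label{lem_QM}
A locally CQM field on a convex open set is quasi-monotone.
\end{lem}
\begin{proof}
Let $\pair{T(x)}{v}>0$. It suffices to show that $\pair{T}{v}$ has no zero on the part of the ray $x+\R_+v$ in the domain. Otherwise, let $y$ be the first zero, and let $x'$ lie between $x$ and $y$, close to $y$. For small $t>0$, both steps between $y$ and $x'+tT(y)$ are ascending. This gives arbitrarily small ascending cycles through $y$, a contradiction.
\end{proof}

\subsection{Two criteria}

\begin{lem}[Ordered graphs]\label{lem_graphs}
Let $(E_u)$ be a family of $C^1$ functions on an open ball of $\R^n$, indexed by a compact interval, nondecreasing in $u$, and such that $E_u(z)$ and $\nabla E_u(z)$ are continuous in $(u,z)$. Then $p(z,E_u(z))\coloneqq\nabla E_u(z)$ defines a slope on the union of the graphs. If the $E_u$ are convex, it is CQM.
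\end{lem}
\begin{proof}
Two ordered functions that agree at a point have the same gradient there, so $p$ is well defined. It is continuous because the index set is compact. In the convex case, an ascending step from $(z,E_u(z))$ to $(z',E_{u'}(z'))$ gives
$E_{u'}(z')<E_u(z)+\nabla E_u(z)\cdot(z'-z)\le E_u(z')$. Thus $u'<u$, which excludes ascending cycles.
\end{proof}

The \emph{pullback} of a field $\hat T$ by a $C^2$ map $\Psi$ is $\Psi^*\hat T\coloneqq(D\Psi)^\top\,\hat T\circ\Psi$. We say that $\Psi$ is \emph{convex along $\hat T$ at $x$} if $\Psi^*\hat T(x)\ne0$ and
\[
\pair{\hat T(\Psi(x))}{D^2\Psi(x)(v,v)}>0\qquad\text{for all } v\in\bigl(\Psi^*\hat T(x)\bigr)^\perp\setminus\{0\}.
\]
This is an open condition on $(\hat T(\Psi(x)),D\Psi(x),D^2\Psi(x))$.

\begin{lem}[Pullback]\label{lem_pull}
If $\hat T$ is locally CQM and $\Psi$ is convex along $\hat T$ at every point, then $T\coloneqq\Psi^*\hat T$ is locally CQM.
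\end{lem}
\begin{proof}
It suffices to show that, near any point $x$, the map $\Psi$ sends ascending steps to ascending steps. Otherwise there are $x_k\to x$, $t_k\downarrow0$ and unit vectors $v_k\to v$ with $\pair{T(x_k)}{v_k}>0$ and
\begin{align*}
0&\ge\pair{\hat T(\Psi(x_k))}{\Psi(x_k+t_kv_k)-\Psi(x_k)}\\
&=t_k\pair{T(x_k)}{v_k}+\tfrac12t_k^2\bigl(\pair{\hat T(\Psi(x))}{D^2\Psi(x)(v,v)}+o(1)\bigr).
\end{align*}
Then $v\perp T(x)$ and $\pair{\hat T(\Psi(x))}{D^2\Psi(x)(v,v)}\le0$, a contradiction.
\end{proof}

\section{Flexibility}\label{sec_flex}

\subsection{The hexagonal tiling}

We tile $\R^3$ by convex cells, each lying between two convex graphs. The cells above any small disk are totally ordered, but these orders do not come from a global one.

\begin{prp}\label{prp_hex}
Let $A\coloneqq sI+J/\sqrt3$, with $s>1$ close enough to $1$. There is a locally CQM slope $p$ on $\R^3$ such that $p(z,w)-Az$ is bounded. Consequently, $\theta_*\ge\pi/6$.
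\end{prp}
\begin{proof}
\emph{Step 1: the cells.} Let $e_j\coloneqq(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$ for $j\in\Z/6\Z$, and let $\Lambda$ be the lattice they generate. Set
\[
\Gamma\coloneqq\{(a,k):a\in\Lambda,\ k\in\tfrac12\abs a^2+\Z\},\qquad
(a,k)(a',k')\coloneqq\Bigl(a+a',\,k+k'+\frac{Ja\cdot a'}{\sqrt3}\Bigr).
\]
This is a group, because the bilinear form $a\cdot a'-Ja\cdot a'/\sqrt3$ takes integer values on the basis $e_0,e_1$. A direct computation shows that $\Gamma$ acts on functions on $\R^2$ by
\[
\bigl((a,k)f\bigr)(z)\coloneqq f(z-a)+\ell_{(a,k)}(z),\qquad \ell_{(a,k)}(z)\coloneqq Aa\cdot z-\tfrac s2\abs a^2+k,
\]
and that $\gamma\ell_{\gamma'}=\ell_{\gamma\gamma'}$. The element $(0,1)$ is central and acts by adding $1$. Put
\[
y_j(z)\coloneqq Ae_j\cdot z,\qquad\kappa\coloneqq\tfrac{s-1}2,\qquad\gamma_j\coloneqq(e_j,\tfrac12),\qquad m_j\coloneqq\ell_{\gamma_j}=y_j-\kappa,
\]
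so that $y_j=y_{j-1}+y_{j+1}$ and $y_{j+3}=-y_j$. Define
\[
b\coloneqq\max(0,m_0,\dots,m_5)-1,\qquad t\coloneqq\max(b,0),\qquad P\coloneqq\{b\le0\}.
\]
The \emph{cell} $\gamma=(a,k)$ has bottom $\gamma b$, top $\gamma t$ and base $a+P$. The bottom and top are convex, and they coincide outside the base.

Let $V$ be the closed disk of radius $2/3$ centered at $0$. Its translates by $\Lambda$ cover the plane. Let
\[
Z_j\coloneqq\{m_j\ge\max(0,m_{j+1})\}=\{y_j\ge\kappa,\ y_{j-1}\ge0\}.
\]
We claim that, for $s$ near $1$, the disk $V$ lies in the interior of $P$ and meets no other base except the $e_j+P$, that $V\cap(e_j+P)=V\cap Z_j$, and that near this set
\begin{equation}\label{flap}
\gamma_jb=\max(0,m_{j+1}),\qquad\gamma_jt=\max(0,m_{j+1},m_j).
\end{equation}
Indeed, $\gamma_jb$ is the maximum of seven affine functions, and $e_j+P=\{\gamma_jb\le m_j\}$. Two of the seven are $0$ and $m_{j+1}$, since $\gamma_j(e_{j+3},-\frac12)=(0,0)$ and $\gamma_j(e_{j+2},-\frac12)=\gamma_{j+1}$.

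When $s=1$, the set $P$ is the hexagon with vertices $e_j$. Within $P$, the function $m_j-1$ equals $b$ exactly on the triangle $(0,e_j,e_{j+1})$, and $b=-1$ only at $0$. The set $Z_j$ is the sector spanned by $e_{j-1}$ and $e_{j+1}$. Of the six closed triangles of $e_j+P$, only the two adjacent to $[0,e_j]$ meet $V$. They cover $V\cap Z_j$ and carry the functions $0$ and $m_{j+1}$. So the other five functions are strictly smaller than $\max(0,m_{j+1})$ on $V\cap Z_j$. By compactness, this strict inequality and the first two assertions of the claim persist for $s$ near $1$. The claim follows.

\emph{Step 2: the local order.} Fix such an $s>1$, so that $\kappa>0$. We show that the cells whose base contains a given point $z_0$ can be listed in a sequence indexed by $\Z$ so that, on one neighborhood of $z_0$, the top of each cell is the bottom of the next. By equivariance we may assume $z_0\in V$. Near $z_0$, the top of the cell $(0,0)$ is $0$, and the bottom of the cell $(0,1)$ is $b+1$. By vertical periodicity, it suffices to join these two functions through the cells $\gamma_j$ with $z_0\in Z_j$.

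Since $\kappa>0$, the set $Z_j$ meets neither $Z_{j+2}$ nor $Z_{j+3}$. Moreover, if $m_j(z_0)\ge0$ is maximal among the $m_i(z_0)$, then $z_0\in Z_j$. There are three cases.
\begin{itemize}
\item The point $z_0$ is in no $Z_j$. Then all $m_j(z_0)<0$, and $b+1=0$ near $z_0$.
\item It is in $Z_j$ only. Then $m_j(z_0)$ is the strict maximum of the $m_i(z_0)$. Also $m_{j+1}(z_0)<0$, since $y_j(z_0)>0$ and $z_0\notin Z_{j+1}$. By \eqref{flap}, $\gamma_jb=0$ and $\gamma_jt=b+1$ near $z_0$.
\item It is in $Z_j\cap Z_{j+1}$. At $z_0$, the values $m_{j+2},m_{j+3},m_{j+4}$ are negative and $m_{j-1}=m_j-y_{j+1}<m_j$. By \eqref{flap}, $\gamma_{j+1}b=0$, $\gamma_{j+1}t=\gamma_jb$ and $\gamma_jt=b+1$ near $z_0$.
\end{itemize}

\emph{Step 3: smoothing.} By periodicity and compactness, there is $\rho>0$ such that every disk of radius $2\rho$ has such a list, valid on the whole disk and containing every cell whose base meets it. Convolve all tops and bottoms with an even mollifier of radius $\rho$. This preserves convexity and commutes with the action of $\Gamma$. On each disk of radius $\rho$, the listed cells now give smooth convex functions $\dots\le E_k\le E_{k+1}\le\cdots$ tending to $\pm\infty$, and all other cells have zero thickness.

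Wherever a smoothed cell has positive thickness, define $p$ on the graph of each convex combination of its bottom and top to be the gradient of that combination. Above a disk of radius $\rho$, this is the slope given by Lemma~\ref{lem_graphs} for the piecewise affine interpolation $(E_u)$ of $(E_k)$. So $p$ is well defined on $\R^3$, continuous and locally CQM. In the cell $(a,k)$, both $p-Aa$ and $z-a$ are bounded independently of the cell. Hence $p-Az$ is bounded.

Finally, $r\,p(z/r,w/r^2)\to Az$ uniformly as $r\to0$, so $A\in\cA$. Letting $s\downarrow1$ gives $\theta_*\ge\pi/6$.
\end{proof}

\begin{cor}\label{cor_nonlocal}
For every $d\ge3$, there is a locally CQM field on $\R^d$ for which an ascending path leads from any point to any point.
\end{cor}
\begin{proof}
Take $p$ as above, with $\abs{p-Az}\le C$. A step is ascending as soon as $w'-w<Az\cdot(z'-z)-C\abs{z'-z}$. Along a counterclockwise regular heptagon of radius $R$ centered at $0$, the right-hand sides add up to
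\[
7R^2\Bigl(\tfrac1{\sqrt3}\sin\tfrac{2\pi}7-s\bigl(1-\cos\tfrac{2\pi}7\bigr)\Bigr)-O(R).
\]
This is positive for $s$ near $1$ and $R$ large, because $\tan\frac\pi7<\frac1{\sqrt3}$. So an ascending path can gain any height by repeating this loop, and then reach any prescribed point in one step. For $d>3$, use the slope $(p,0)$, independent of the additional variables.
\end{proof}

\subsection{Small angles in any dimension}

\begin{prp}\label{prp_small}
There is $\alpha=\alpha(d)>0$ such that every definite $C^1$ slope $p$ on an open set $U\subseteq\R^d$, whose angle is at most $\arctan\alpha$ everywhere, is approximable on every open set $V\Subset U$.
\end{prp}
\begin{proof}
We choose $\alpha$ at the end. Let $K\coloneqq\overline V$, write $A(p)(x)=S_x+W_x$, and let $r>0$ be small.

\emph{Step 1: adapted coordinates.} For $x=(z,w)\in K$, define a diffeomorphism of $\R^d$ by
\[
\Phi_x(\xi,\tau)\coloneqq\bigl(z+r\zeta,\ w+r\,p(x)\cdot\zeta+r^2(\tfrac12\abs\xi^2+\alpha\tau)\bigr),\qquad\zeta\coloneqq S_x^{-1/2}\xi.
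\]
Let $Z(a,c)\coloneqq\{\abs\xi\le a,\ \abs\tau\le c\}$. Suppose that $x,y\in K$ and that the images of a fixed cylinder $Z(a,c)$ by $\Phi_x$ and $\Phi_y$ meet. Then $p(y)-p(x)=O(r)$, so $(\xi_0,\tau_0)\coloneqq\Phi_x^{-1}(y)$ is bounded independently of $r$. Taylor's formula gives $p(y)=p(x)+r(S_x+W_x)S_x^{-1/2}\xi_0+o(r)$, whence
\begin{equation}\label{transition}
\Phi_x^{-1}\Phi_y(\xi,\tau)=(\xi_0+\xi,\ \tau_0+\tau+\Omega_x\xi_0\cdot\xi)+o(1),\qquad\Omega_x\coloneqq\alpha^{-1}S_x^{-1/2}W_xS_x^{-1/2}.
\end{equation}
Here $\Omega_x$ has operator norm at most $1$, and the error tends to $0$ in $C^2_{\mathrm{loc}}$ as $r\to0$, uniformly in $x$ and $y$.

\emph{Step 2: disjoint plaques.} Let $H\ge100$. Choose a maximal family $(x_i)$ in $K$ for which the sets $\Phi_i(Z(1,H))$ are disjoint, where $\Phi_i\coloneqq\Phi_{x_i}$. It is finite, and by \eqref{transition} the sets $\Phi_i(Z(3,3H))$ cover $K$. Call $i$ \emph{adjacent} to $x\in K$ if $\Phi_i(Z(5,6H))$ meets $\Phi_x(Z(5,6H))$. For such $i$, the sets $\Phi_x^{-1}\Phi_i(Z(1,H))$ are disjoint, lie in $Z(13,15H)$, and have at least half the volume of $Z(1,H)$. So at most $N=N(d)$ indices are adjacent to a given point. Take $H\coloneqq200N$.

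We choose $c_i\in[0,H]$ successively so that the \emph{plaques} $\Pi_i\coloneqq\Phi_i(\{\abs\xi\le5,\ \tau=c_i\})$ are disjoint. This is possible: an earlier plaque can only interfere if its index is adjacent to $x_i$, and by \eqref{transition} it then excludes an interval of length at most $111$.

\emph{Step 3: the new slope.} Fix a smooth function $\varphi\ge0$ on $\R^n$, equal to $1$ for $\abs\xi\le3$ and to $0$ for $\abs\xi\ge4$. Fix a smooth nondecreasing function $\sigma$, equal to $0$ on $(-\infty,-4]$ and to $1$ on $[4,\infty)$, with $\sigma'>0$ on $[-3,3]$. Writing $\Phi_i^{-1}=(\xi_i,\tau_i)$, set
\[
\varphi_i\coloneqq\varphi(\xi_i),\qquad\sigma_i\coloneqq\sigma(\tau_i/H),\qquad F\coloneqq\sum\nolimits_i\varphi_i\sigma_i.
\]
The $\varphi_i$ depend on $z$ only, and $\partial_wF>0$ on $K$.

Given $z_0$, number the indices with $\abs{\xi_i(z_0)}<5$ as $1,\dots,m$, by increasing height of their plaques above $z_0$. For $u\in[0,m]$, set
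\[
G_u\coloneqq\sum\nolimits_{i=1}^mu_i\varphi_i,\qquad u_i\coloneqq\min\bigl(1,(u-i+1)_+\bigr).
\]
If $z_0$ is replaced by a nearby point $z$, these plaques keep their order, and any new index has $\varphi_i=0$ near $z$. So the family of germs of the $G_u$ at $z$ is unchanged. Since $G_0\le F\le G_m$, each $x=(z,w)\in V$ satisfies $F(x)=G_u(z)$ for some $u$. Let $p_r(x)$ be the slope at $x$ of the hypersurface $\{F=G_u\}$.

By the implicit function theorem, those hypersurfaces that pass close to a given point of $V$ form an ordered family of graphs over a common ball, as in Lemma~\ref{lem_graphs}. Thus $p_r$ is well defined and continuous. It is locally CQM if these graphs are convex.

\emph{Step 4: estimates.} Fix $x=(z_0,w)\in V$ and $u\in[k-1,k]$ with
\begin{equation}\label{balance}
\sum\nolimits_i\varphi_i(\sigma_i-u_i)=0\quad\text{at }x.
\end{equation}
The number $t_i\coloneqq\tau_i(x)-c_i$ is the height of $x$ above $\Pi_i$ in units of $\alpha r^2$, so it decreases with $i$. Near $x$, we have $\sigma_i=1$ if $t_i>5H$, and $\sigma_i=0$ if $t_i<-5H$. Suppose $t_k>5H$. Then all terms of \eqref{balance} are nonnegative. An index with $x\in\Phi_i(Z(3,3H))$ has $\abs{t_i}\le4H$, so $i>k$ and its term is positive, which is impossible. The case $t_k<-5H$ is symmetric. Hence $\abs{t_k}\le5H$, and all terms with $\abs{t_i}>5H$ vanish identically near $x$.

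The remaining indices are adjacent to $x$. By \eqref{transition}, the first and second derivatives of $(F-G_u)\circ\Phi_x$ at $0$ are bounded, and its $\tau$-derivative there is bounded below, by positive constants depending only on $d$. So its zero set is locally a graph $\tau=g(\xi)$ with $\abs{\nabla g(0)}+\abs{D^2g(0)}\le C(d)$. In the original variables this is a graph $w=E(z)$, with
\[
\nabla E(z_0)=p(x)+\alpha rS_x^{1/2}\nabla g(0),\qquad D^2E(z_0)=S_x^{1/2}\bigl(I+\alpha D^2g(0)\bigr)S_x^{1/2}.
\]
Take $\alpha<1/C(d)$. Then all the graphs are convex, and $p_r\to p$ uniformly on $V$ as $r\to0$.
\end{proof}

\section{Rigidity}\label{sec_rigid}

The angle was used in Proposition~\ref{prp_small} only to make the leaves convex, so Theorem~\ref{thmB} cannot have a purely topological proof. The difficulty is that the skew part of $A(p)$, which we call the \emph{twist}, could decay slowly over an unbounded number of scales. We show that quasi-monotonicity prevents this. Until Section~\ref{sec_proofA} we take $d=3$, and $C$ denotes absolute constants.

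\subsection{Boxes}

Given a slope $p$ on $\R^3$, let $Q(x,r)$ be the set that becomes $Q_1$ in the frame $(x,r)$:
\[
Q(x,r)=\{(z',w'):\abs{z'-z}\le r,\ \abs{w'-w-p(x)\cdot(z'-z)}\le r^2\}.
\]
Its volume is $2\pi r^4$. For two points $x,x'$, set
\begin{gather*}
\Delta(x,x')\coloneqq\abs{(z'-z,\,p(x')-p(x))},\qquad t(x,x')\coloneqq w'-w-\tfrac12(p(x)+p(x'))\cdot(z'-z),\\
\dd(x,x')\coloneqq\max\bigl(\Delta(x,x'),\abs{t(x,x')}^{1/2}\bigr).
\end{gather*}
Since $\abs{t(x,x'')-t(x,x')-t(x',x'')}\le\frac12\Delta(x,x')\Delta(x',x'')$, the function $\dd$ is a metric. It induces the usual topology, and its closed balls $B(x,r)$ are compact. Directly from the definitions,
\begin{equation}\label{ballbox}
B(x,r/2)\subseteq Q(x,r),\quad\text{and}\quad Q(x,r)\subseteq B(x,4r)\ \text{ if }\abs{p-p(x)}\le3r\text{ on }Q(x,r).
\end{equation}

\subsection{The symmetric part as a measure}

\begin{lem}\label{lem_kinetic}
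Let $p$ be measurable and locally bounded on a convex open set $U\subseteq\R^3$, and assume that $(p,-1)$ has no ascending cycle of length two. Then $S(p)$ is a measure with values in the positive semidefinite matrices. If $U=\R^3$ and $S(p)=0$, then $p=p_0+\eta Jz$ almost everywhere, for some $p_0\in\R^2$ and $\eta\in\R$.
\end{lem}
\begin{proof}
Fix $e\in\R^2\setminus\{0\}$, and let $u\coloneqq p\cdot e$ and $v_a\coloneqq(e,a)$. If $u(x)>a$, then $u(x+tv_a)\ge a$ for $t>0$, by the hypothesis. The set $\{u=a\}$ is negligible for almost every $a$, and for these $a$ we get $\partial_{v_a}\mathbf 1_{\{u>a\}}\ge0$. Integrating in $a$,
\[
e\cdot S(p)e=e\cdot\nabla_zu+\partial_w(u^2/2)=\int_\R\partial_{v_a}\mathbf 1_{\{u>a\}}\,da\ge0.
\]
Assume that $U=\R^3$ and $S(p)=0$. For almost every $a$, the set $\{u>a\}$ is then invariant under translations along $v_a$, up to negligible sets. For two such values $a<a'$, the vectors $v_a$ and $v_{a'}$ span a vertical plane. So every vertical translate of $\{u>a'\}$ is essentially contained in $\{u>a\}$. It follows that $u$ does not depend on $w$. As $e$ is arbitrary, $p=p(z)$ and $\sym Dp=0$, which gives the result.
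\end{proof}

\begin{lem}[Flatness]\label{lem_flat}
For every $\eps>0$ there are $R\ge50$ and $\mu>0$ with the following property. Let $p$ be a quasi-monotone slope on $Q_R$ such that $p(0)=0$, $\abs p\le3r$ on $Q_r$ for $1\le r\le R$, and $\tr S(p)$ has mass at most $\mu$ in the interior of $Q_R$. Then $\abs{p-\eta Jz}<\eps$ on $Q_1$, where $\eta\coloneqq p_2((1,0),0)$.
\end{lem}
\begin{proof}
Suppose that $p^k$ is a counterexample for $R=k$ and $\mu=1/k$. Along a subsequence, the graphs converge in the sense of Kuratowski to a closed set $G\subseteq\R^3\times\R^2$. Its fibers $G(x)$ are nonempty and locally bounded. Quasi-monotonicity passes to the limit: for $t>0$,
\begin{equation}\label{QMlimit}
q\in G(x),\quad q\cdot e>a,\quad q'\in G(x+t(e,a))\quad\implies\quad q'\cdot e\ge a.
\end{equation}
For rational $e\ne0$ and $a$, consider the Borel set of points $x$ such that $G(x)\cdot e$ has elements strictly on both sides of $a$. By \eqref{QMlimit}, it meets each line of direction $(e,a)$ at most once, so it is negligible. Thus $G(x)$ is a singleton almost everywhere, and $p^k$ converges almost everywhere to a selection $p^\infty$ of $G$. By \eqref{def_S}, $S(p^\infty)=\lim S(p^k)=0$. By Lemma~\ref{lem_kinetic} and closedness, $G$ contains the graph of a map $\ell=p_0+\eta Jz$.

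If some $q\in G(x)$ differed from $\ell(x)$, we could choose $e,a$ with $\ell(x)\cdot e<a<q\cdot e$, and \eqref{QMlimit} would fail for small $t$. So $G$ is the graph of $\ell$, and $p^k\to\ell$ locally uniformly. Then $p_0=0$ and $p^k_2((1,0),0)\to\eta$, a contradiction.
\end{proof}

\subsection{A nonlinear Korn inequality}

Let $X_1\coloneqq\partial_1-z_2\partial_w$ and $X_2\coloneqq\partial_2+z_1\partial_w$, so that $[X_1,X_2]=2\partial_w$. For $f\colon\R^3\to\R^2$, let $Xf\coloneqq(X_jf_i)_{ij}$. We denote by $\nor\cdot$ the $L^2(\R^3)$ norm, with the Frobenius norm on matrices, and we set $N(f)\coloneqq\nor{\abs{\partial_w}^{1/2}f}$. If $p=Jz+q$, then
\begin{equation}\label{expansion}
A(p)=J+Xq+\partial_wq\otimes q,\qquad S(p)=\sym Xq+\tfrac12\partial_w(q\otimes q).
\end{equation}

\begin{lem}\label{lem_linear}
Every $f\in C_c^\infty(\R^3;\R^2)$ satisfies $N(f)^2\le3\nor{\sym Xf}^2$.
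\end{lem}
\begin{proof}
Let $\mathcal H$ be the Hilbert transform in $w$, with $\mathcal H\partial_w=\abs{\partial_w}$. It is an isometry and commutes with the skew-adjoint operators $X_j$. Therefore
\[
2N(f_i)^2=\pair{f_i}{\mathcal H[X_1,X_2]f_i}\le2\nor{X_1f_i}\nor{X_2f_i}.
\]
Since $X_1f_1$ and $X_2f_2$ are entries of $\sym Xf$, we get $N(f)^2\le\nor{\sym Xf}\nor{Xf}$. Next, integration by parts gives $\int\det Xf=-2\int f_1\partial_wf_2\le N(f)^2$. Every $2\times2$ matrix satisfies $\abs M^2\le2\abs{\sym M}^2+2\det M$. Hence
\[
\nor{Xf}^2\le2\nor{\sym Xf}^2+2\nor{\sym Xf}\nor{Xf},
\]
so $\nor{Xf}\le3\nor{\sym Xf}$, and the result follows.
\end{proof}

The quadratic term in \eqref{expansion} is not small compared with $Xq$. It becomes a perturbation once we localize to a single vertical frequency and to a box adapted to $p$.

\begin{prp}\label{prp_korn}
There is $\delta_0\in(0,1)$ with the following property. Let $p$ be a smooth slope on $\R^3$ such that $p-Jz$ has compact support and
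\begin{equation}\label{almostflat}
\abs{p_{x,r}-J\xi}\le\delta_0\quad\text{on }Q_1,\qquad\text{for all }x\in\R^3,\ r>0.
\end{equation}
Then $\nor{A(p)-J}\le C\nor{S(p)}$.
\end{prp}
\begin{proof}
Fix a nonzero real function $\psi\in C_c^\infty(-1,1)$ with mean zero, and set $\psi_r(t)\coloneqq r^{-2}\psi(t/r^2)$. All convolutions are in the vertical variable. Write $S\coloneqq S(p)$ and
\[
\omega_r(z,w)^2\coloneqq\int_{-1}^1\abs{p(z,w+r^2t)-p(z,w)}^2\,dt.
\]

\emph{Step 1: one box.} Let $M\ge1$. We claim that, for all $x$ and $r$,
\begin{equation}\label{local}
\int_{Q(x,Mr)}\frac{\abs{\psi_r*\psi_r*p}^2}{r^2}\le C\int_{Q(x,3Mr)}\Bigl(\abs{\psi_r*S}^2+(M^{-2}+M^2\delta_0^2)\frac{\omega_r^2}{r^2}\Bigr).
\end{equation}
Passing to the frame $(x,r)$, we may assume in this step that $x=0$, $r=1$ and $p(0)=0$. Then $q\coloneqq p-Jz$ satisfies $\abs q\le4M\delta_0$ on $Q_{4M}$, by \eqref{almostflat} at scale $4M$. Since $\psi$ and $\psi'$ have mean zero, on $Q_{3M}$ we have
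\[
\abs{\psi*q}\le C\omega_1,\qquad\abs{\psi'*(q\otimes q)}\le CM\delta_0\,\omega_1.
\]
Take a smooth cutoff $0\le\chi\le1$, equal to $1$ on $Q_{2M}$ and supported in $Q_{3M}$, with $\abs{X_j\chi}\le C/M$. Let $f\coloneqq\chi\,(\psi*q)$. Convolution commutes with $X_j$, so \eqref{expansion} gives
\[
\abs{\sym Xf}\le\bigl(\abs{\psi*S}+C(M\delta_0+M^{-1})\,\omega_1\bigr)\mathbf 1_{Q_{3M}}.
\]
On $Q_M$ we have $\psi*\psi*p=\psi*f$. Also $\nor{\psi*f}\le CN(f)$, because $\abs{\hat\psi(\lambda)}^2\le C\abs\lambda$. Lemma~\ref{lem_linear} now gives \eqref{local}.

\emph{Step 2: all boxes and all scales.} By \eqref{almostflat}, both inclusions of \eqref{ballbox} always hold. Since $\dd$ is symmetric, the set $\{x:y\in Q(x,\rho)\}$ lies between $Q(y,\rho/8)$ and $Q(y,8\rho)$, so its volume is comparable to $\rho^4$. Integrating \eqref{local} in $x$, we obtain the same inequality with both boxes replaced by $\R^3$, and with a constant that is still independent of $M$.

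We then integrate against $dr/r$ and apply Plancherel's theorem in $w$. For the compactly supported map $q\coloneqq p-Jz$, the three terms become fixed positive multiples of $N(q)^2$, $\nor S^2$ and $N(q)^2$. Thus
\[
N(q)^2\le C\nor S^2+C(M^{-2}+M^2\delta_0^2)N(q)^2.
\]
Choosing $M$ large and then $\delta_0$ small, we get $N(q)\le C\nor S$.

\emph{Step 3: the twist.} Write $A(p)=S+\eta J$. By \eqref{expansion},
\[
\int(\eta-1)=\int q_1\partial_wq_2.
\]
Next, the $3$-form $(dw-p_1dz_1-p_2dz_2)\wedge dp_1\wedge dp_2$ on $\R^5$ is closed, hence exact. Its pullback to the graph of $p$ is $\det A(p)\,dw\wedge dz_1\wedge dz_2$. The graphs of $p$ and $Jz$ agree outside a compact set, so $\int(\det A(p)-1)=0$ by Stokes' theorem. As $\det A(p)=\det S+\eta^2$, we conclude that
\[
\int(\eta-1)^2=-\int\det S-2\int q_1\partial_wq_2\le\nor S^2+N(q)^2\le C\nor S^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thmB}}

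We choose $\delta\le1/100$, then $\eps\le\delta$, then $R$ and $\mu$ from Lemma~\ref{lem_flat}, and finally $\eps_0$. Suppose that $p$ satisfies the hypotheses but has no sufficiently small ascending cycle of length three in $Q_{1/2}$. Using a cutoff outside $Q_{1/2}$, we may assume that $p$ is defined on $\R^3$, that $\abs{p-Jz}\le\eps_0$, that $p=Jz$ outside $Q_1$, and that $p$ is quasi-monotone on $Q_{1/2}$.

\medskip\noindent\emph{Step 1: stopping scales.} Define the continuous functions
\[
\eta(x,r)\coloneqq(p_{x,r})_2((1,0),0),\qquad\beta(x,r)\coloneqq\max_{Q_1}\abs{p_{x,r}-\eta(x,r)J\xi}.
\]
Call $(x,r)$ \emph{bad} if $\abs{\eta(x,r)-1}\ge\delta$ or $\beta(x,r)\ge\eps$. Since $\abs{p_{x,r}-J\xi}\le2\eps_0/r$, a bad pair has $r\le r_1\coloneqq4\eps_0/\eps$.

If $(x,r)$ is not bad, consider in its frame a counterclockwise equilateral triangle inscribed in $\{\abs\xi=\frac12,\ \tau=0\}$. Each side satisfies
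\[
p_{x,r}(\xi_j,0)\cdot(\xi_{j+1}-\xi_j)\ge\tfrac{\sqrt3}2\bigl(\tfrac14\eta(x,r)-\eps\bigr)>0,
\]
so the triangle is an ascending cycle. By our assumption, there is therefore $r_0\in(0,r_1]$ such that $(x,r_0)$ is bad for every $x\in Q_{1/3}$.

Let $\mathcal B$ be the closed set of pairs $(y,r)$ such that either $r=r_0$, or $r>r_0$ and $(y,r)$ is bad. Set
\[
h(x)\coloneqq\max\{r-\dd(x,y)/100:(y,r)\in\mathcal B\}\in[r_0,r_1].
\]
This function is $\frac1{100}$-Lipschitz for $\dd$. No pair $(x,r)$ with $r>h(x)$ is bad, so
\begin{equation}\label{good}
\abs{\eta(x,r)-1}\le\delta\quad\text{and}\quad\beta(x,r)\le\eps\qquad\text{for all }r\ge h(x).
\end{equation}
In particular, $\abs{p-p(x)}\le3r$ on $Q(x,r)$ for all $r\ge h(x)/80$, and \eqref{ballbox} applies at these scales.

Call $y$ a \emph{peak} if $(y,h(y))\in\mathcal B$. If $(y,r)$ attains the maximum in $h(x)$, then $r\le h(y)\le h(x)+\dd(x,y)/100=r$. So $y$ is a peak and $x\in B(y,100h(y))$. Let $\mathcal P$ be the set of peaks $y$ for which this ball meets $Q_{1/4}$. Then
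\begin{equation}\label{cover}
Q_{1/4}\subseteq\bigcup_{y\in\mathcal P}B(y,100h(y)).
\end{equation}
For $\eps_0$ small, every $y\in\mathcal P$ satisfies $B(y,4Rh(y))\subseteq Q_{1/3}$, and in particular $(y,h(y))$ is bad.

\medskip\noindent\emph{Step 2: smoothing at the stopping scale.} Write $\eta_x\coloneqq\eta(x,h(x))$ and $\ell_x(z')\coloneqq p(x)+\eta_xJ(z'-z)$. By \eqref{good},
\begin{equation}\label{fit}
\abs{p-\ell_x}\le\eps h(x)\quad\text{on }Q(x,h(x)).
\end{equation}
Choose a maximal family $(y_i)$ such that the balls $B(y_i,h_i/20)$ are disjoint, where $h_i\coloneqq h(y_i)$. By maximality and the Lipschitz bound, every point is within distance $h_i/8$ of some $y_i$. So the boxes $Q(y_i,h_i/4)$ cover $\R^3$. Fix a smooth function $\varphi\ge0$, equal to $1$ on $Q_{1/4}$ and supported in $Q_{1/2}$. Let $\varphi_i$ be the function that becomes $\varphi$ in the frame $(y_i,h_i)$, and set
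\[
\tilde p\coloneqq\frac{\sum_i\varphi_i\,\ell_{y_i}}{\sum_i\varphi_i}.
\]

Fix $x$, and consider the indices $i$ for which $Q(y_i,h_i/2)$ meets $Q(x,h(x))$. They satisfy $\dd(x,y_i)\le4h(x)+4h_i$. Hence $0.9\le h_i/h(x)\le1.1$ and $\dd(x,y_i)\le9h(x)$. Their number is at most $C$, since the disjoint boxes $Q(y_i,h_i/80)$ lie in $B(x,10h(x))$. The affine changes between the frames $(x,h(x))$ and $(y_i,h_i)$ have bounded coefficients in both directions. Consequently, in the frame $(x,h(x))$, the set $Q(x,h(x))\cap Q(y_i,h_i)$ contains a Euclidean ball of radius $1/C$. On this ball, the affine maps $\ell_x$ and $\ell_{y_i}$ differ by at most $C\eps h(x)$, by \eqref{fit}. It follows that $\tilde p$ is smooth and that
\begin{equation}\label{C1}
\nor{(\tilde p-\ell_x)/h(x)}_{C^1(Q_1)}\le C\eps\qquad\text{in the frame }(x,h(x)).
\end{equation}
Since $A$ can be computed in this frame,
\begin{equation}\label{Aclose}
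\abs{\tilde p(x)-p(x)}\le C\eps h(x),\qquad\abs{A(\tilde p)-\eta_xJ}\le C\eps\quad\text{on }Q(x,h(x)).
\end{equation}
For $\eps_0$ small, $\tilde p=Jz$ outside $Q_2$. Hence $\nor{S(\tilde p)}\le C\eps$.

\medskip\noindent\emph{Step 3: Korn's inequality for $\tilde p$.} Let $x'$ belong to the box $\tilde Q(x,r)$ associated with $\tilde p$. We claim that
\begin{equation}\label{twopoint}
\abs{\tilde p(x')-\tilde p(x)-J(z'-z)}\le C\delta r.
\end{equation}
For $\eps$ small, $\abs{\tilde p(x)-p(x)}\le h(x)/2$.

If $r\le h(x)/2$, then $\tilde Q(x,r)\subseteq Q(x,h(x))$, and in the frame $(x,h(x))$ the box $\tilde Q(x,r)$ has Euclidean diameter at most $Cr/h(x)$. So \eqref{twopoint} follows from \eqref{C1} and $\abs{\eta_x-1}\le\delta$.

If $r\ge h(x)/2$, then $x'\in Q(x,2r)$, and $h(x')\le3r$. By \eqref{good} at scale $2r$, the bound \eqref{twopoint} holds for $p$. By \eqref{Aclose}, replacing $p$ with $\tilde p$ at $x$ and $x'$ costs at most $C\eps r$. This proves the claim.

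We now fix $\delta$ so that $C\delta\le\delta_0$ in \eqref{twopoint}. Proposition~\ref{prp_korn} gives
\begin{equation}\label{kornapplied}
\nor{A(\tilde p)-J}\le C\eps.
\end{equation}

\medskip\noindent\emph{Step 4: the peaks cannot cover.} Consider first the peaks $y\in\mathcal P$ with $\abs{\eta_y-1}\ge\delta$. For $\eps$ small, \eqref{Aclose} gives $\abs{A(\tilde p)-J}\ge\delta/2$ on $Q(y,h(y))$. Apply Vitali's covering lemma to the balls $B(y,100h(y))$. The selected boxes $Q(y,h(y))$ are disjoint, and $B(y,500h(y))$ has volume at most $Ch(y)^4$. By \eqref{kornapplied}, these peaks contribute a volume at most $C\eps^2/\delta^2$ to \eqref{cover}. We fix $\eps$ so that this is less than half the volume of $Q_{1/4}$.

The other peaks $y\in\mathcal P$ have $\beta(y,h(y))\ge\eps$. By Lemma~\ref{lem_flat}, applied to $p_{y,h(y)}$, the measure $\nu\coloneqq\tr S(p)$ gives mass at least $\mu h(y)^4$ to $Q(y,Rh(y))\subseteq B(y,4Rh(y))$. By Vitali's lemma for these last balls, such peaks contribute a volume at most $CR^4\mu^{-1}\nu(Q_{1/3})$ to \eqref{cover}.

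Finally, $\nu$ is nonnegative in the interior of $Q_{1/2}$. Testing \eqref{def_S} against a cutoff and using $S(Jz)=0$, we obtain $\nu(Q_{1/3})\le C\eps_0$. For $\eps_0$ small, the second contribution is thus also less than half the volume of $Q_{1/4}$. This contradicts \eqref{cover}.\qed

\subsection{Proof of Theorem \ref{thmA}}\label{sec_proofA}

By Lemma~\ref{lem_QM} and Theorem~\ref{thmB}, no slope close enough to $Jz$ on a convex neighborhood of $Q_1$ is locally CQM. So $J\notin\cA$, and $\theta_*<\pi/2$. Proposition~\ref{prp_hex} gives $\theta_*\ge\pi/6$. Item (1) is Proposition~\ref{prp_small}, with $\theta_d\coloneqq\arctan\alpha(d)$.

\medskip\noindent\emph{Item (2).} Assume that $T$ is approximable near $x$, and write it there as a slope $p$. Each blow-up $p_{x,r}$ with $r$ small is approximable on the unit ball. As $r\to0$, they converge uniformly to the slope $A\xi$, where $A\coloneqq A(p)(x)$. So this slope is approximable too.

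If $\theta_T(x)>0$, two vectors $u,v$ that attain the maximum in the definition of the angle are $S_x$-orthonormal. The restriction of a locally CQM slope to the subspace $\operatorname{span}(u,v)\times\R$ is locally CQM. Hence $I+\tan\theta_T(x)\,J\in\cA$, and $\theta_T(x)\le\theta_*$.

\medskip\noindent\emph{Item (3).} We realize $T$ near $x$ as a pullback of a linear field and apply Lemma~\ref{lem_pull}. Identify fields with $1$-forms, so that $T=p_1dz_1+p_2dz_2-dw$ near $x$ after normalization. Let $u$ be a smooth local first integral of $\partial_1+p_1\partial_w$ with $\partial_wu>0$. The forms $T$, $du$ and $dz_2$ all vanish on this vector field. So, after a positive rescaling, $T=a\,dz_2-du$ for some smooth function $a$.

Let $\zeta\coloneqq(a/2,z_2)$. For a positive definite symmetric matrix $M$ with $\det M=\cot^2\theta_*$, set
\[
\Psi\coloneqq\bigl(\zeta,\ u-\tfrac12az_2+\tfrac12\zeta\cdot M\zeta\bigr),\qquad\hat T(z,w)\coloneqq\bigl((M+J)z,-1\bigr).
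\]
Then $\Psi^*\hat T=T$. The matrix $M+J$ is congruent to $I+\tan\theta_*\,J$, so it belongs to $\cA$.

Let $L$ be the restriction of $D\zeta(x)$ to $T(x)^\perp$, written in an $S_x$-orthonormal basis. Differentiating $T=\Psi^*\hat T$ gives, on $T(x)^\perp$,
\[
I+W_x=L^\top(M+J)L+\pair{\hat T(\Psi(x))}{D^2\Psi(x)}.
\]
The skew parts show that $\abs{\det L}=\tan\theta_T(x)$. The symmetric parts show that $\Psi$ is convex along $\hat T$ at $x$ if $L^\top ML<I$. Note that $L$ does not depend on $M$. If $L$ is invertible, take
\[
M\coloneqq\frac{\tan\theta_T(x)}{\tan\theta_*}\,(LL^\top)^{-1}.
\]
This matrix has the required determinant, and $L^\top ML<I$ because $\theta_T(x)<\theta_*$. If $L$ is singular, take any $M$ with the required determinant that is small enough on the range of $L$.

Let $\hat T_k$ be locally CQM fields converging uniformly to $\hat T$ near $\Psi(x)$. By openness, there is a neighborhood of $x$ on which $\Psi$ is convex along $\hat T_k$ for all large $k$. There, the fields $\Psi^*\hat T_k$ are locally CQM by Lemma~\ref{lem_pull}, and they converge uniformly to $T$.\qed

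\section{Application to revealed preferences}\label{sec_app}

To a demand $Y$ we associate the slope
\[
p(z,w)\coloneqq-(Y_1,\dots,Y_n)(z,-w).
\]
If $Y$ is smooth, then $A(p)=-\Sigma$. A step from the budget $(z,m)$ to the budget $(z',m')$ is ascending exactly when $\pair{(z',1)}{Y(z,m)}<m'$. Ascending cycles are thus the cycles of strict direct revealed preference. By the generalized Afriat theorem of \cite{DP26}, $Y$ is locally rational if and only if $p$ is locally CQM. Conversely, on a relatively compact set, any slope uniformly close to $p$ defines a demand: the last component is given by the budget identity, and all components remain positive.

\begin{proof}[Proof of Corollary~\ref{corC}]
\emph{Items (i) and (iii).} We upgrade approximation to interpolation. For $\lambda>0$, let
\[
\hat p(z,w)\coloneqq p(z,w+\tfrac\lambda2\abs z^2)-\lambda z,\qquad\Psi(z,w)\coloneqq(z,w-\tfrac\lambda2\abs z^2).
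\]
Then $\Psi^*(\hat p,-1)=(p,-1)$ and $A(\hat p)\circ\Psi=A(p)-\lambda I$, and $\Psi$ is convex along $(\hat p,-1)$. For small $\lambda$, Theorem~\ref{thmA} provides locally CQM slopes $\hat p_k$ that converge uniformly to $\hat p$ on a neighborhood of $\Psi(\overline V)$. Here $V$ is the given set in case (i), and a small neighborhood of the given budget in case (iii).

Let $F\subseteq V$ be finite. Choose smooth functions $g_k\to0$ in $C^2$ such that, at every point of $F$,
\[
g_k=\partial_wg_k=0,\qquad\nabla_zg_k=(\hat p_k-\hat p)\circ\Psi.
\]
Let $\Psi_k\coloneqq\Psi+(0,g_k)$. For large $k$, the field $\Psi_k^*(\hat p_k,-1)$ is locally CQM on $V$ by Lemma~\ref{lem_pull}. It equals $(p,-1)$ on $F$ and is uniformly close to it on $V$. Its slope gives the required demand.

\emph{Item (ii).} Suppose that $Y$ passes all finite tests on a neighborhood $V$ of the budget. By restriction we may take $V$ convex. Let $T\coloneqq(p,-1)$, and choose increasing finite sets $F_k$ whose union is dense in $V$. There are locally CQM fields $T_k$ on $V$ equal to $T$ on $F_k$, and they are quasi-monotone by Lemma~\ref{lem_QM}.

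We claim that $T_k/\abs{T_k}\to T/\abs T$ locally uniformly. Otherwise, along a subsequence, $x_k\to x\in V$ and $T_k(x_k)/\abs{T_k(x_k)}\to e\ne T(x)/\abs{T(x)}$. Choose $v$ with $\pair ev>0>\pair{T(x)}v$. For small $t>0$, a point $y\in\bigcup_kF_k$ close enough to $x+tv$ satisfies $\pair e{y-x}>0$ and $\pair{T(y)}{x-y}>0$. For large $k$, the points $x_k$ and $y$ then form an ascending cycle of $T_k$, which is impossible.

So $T$ is approximable near the budget, by the fields $\abs T\,T_k/\abs{T_k}$. This contradicts item (2) of Theorem~\ref{thmA}.
\end{proof}

\begin{thebibliography}{KMS76}
\small

\bibitem[AK14]{AK14} A.~Archer and R.~Kleinberg. Truthful germs are contagious: a local-to-global characterization of truthfulness. \emph{Games Econom. Behav.} 86 (2014).

\bibitem[AS17]{AS17} V.~H. Aguiar and R.~Serrano. Slutsky matrix norms: the size, classification, and comparative statics of bounded rationality. \emph{J. Econom. Theory} 172 (2017).

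\bibitem[BI08]{BI08} D.~Burago and S.~Ivanov. Partially hyperbolic diffeomorphisms of 3-manifolds with abelian fundamental groups. \emph{J. Mod. Dyn.} 2 (2008).

\bibitem[CR05]{CR05} J.-P. Crouzeix and T.~Rapcs\'ak. Integrability of pseudomonotone differentiable maps and the revealed preference problem. \emph{J. Convex Anal.} 12 (2005).

\bibitem[DP25]{DP25} L.~De~Pascale and P.~Pegon. A Rockafellar theorem for cyclically quasi-monotone maps: the regular non-vanishing case. arXiv:2507.09437 (2025).

\bibitem[DP26]{DP26} L.~De~Pascale and P.~Pegon. The quasi-convex Rockafellar theorem. arXiv:2610.20542 (2026).

\bibitem[DS91]{DS91} G.~David and S.~Semmes. Singular integrals and rectifiable sets in $\R^n$: beyond Lipschitz graphs. \emph{Ast\'erisque} 193 (1991).

\bibitem[FJM02]{FJM02} G.~Friesecke, R.~D. James and S.~M\"uller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. \emph{Comm. Pure Appl. Math.} 55 (2002).

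\bibitem[Hos22]{Hos22} Y.~Hosoya. Non-smooth integrability theory. arXiv:2203.04770 (2022).

\bibitem[HU71]{HU71} L.~Hurwicz and H.~Uzawa. On the integrability of demand functions. In \emph{Preferences, Utility, and Demand}. Harcourt Brace Jovanovich, 1971.

\bibitem[IV10]{IV10} D.~V. Isangulova and S.~K. Vodopyanov. Coercive estimates and integral representation formulas on Carnot groups. \emph{Eurasian Math. J.} 1 (2010).

\bibitem[Joh61]{Joh61} F.~John. Rotation and strain. \emph{Comm. Pure Appl. Math.} 14 (1961).

\bibitem[KMS76]{KMS76} R.~Kihlstrom, A.~Mas-Colell and H.~Sonnenschein. The demand theory of the weak axiom of revealed preference. \emph{Econometrica} 44 (1976).

\bibitem[LPT94]{LPT94} P.-L. Lions, B.~Perthame and E.~Tadmor. A kinetic formulation of multidimensional scalar conservation laws and related equations. \emph{J. Amer. Math. Soc.} 7 (1994).

\bibitem[Mas26]{Mas26} T.~Massoni. Taut foliations through a contact lens. arXiv:2608.29989 (2026).

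\bibitem[Mn\"e19]{Mne19} N.~Mn\"ev. Minimal triangulations of circle bundles, circular permutations, and the binary Chern cocycle. \emph{Zap. Nauchn. Sem. POMI} (2019).

\bibitem[O\'S09]{OS09} U.~Oertel and J.~\'Swi\k{a}tkowski. Contact structures, $\sigma$-confoliations, and contaminations in 3-manifolds. \emph{Commun. Contemp. Math.} 11 (2009).

\bibitem[Roc66]{Roc66} R.~T. Rockafellar. Characterization of the subdifferentials of convex functions. \emph{Pacific J. Math.} 17 (1966).

\bibitem[Sam50]{Sam50} P.~A. Samuelson. The problem of integrability in utility theory. \emph{Economica} 17 (1950).

\bibitem[Yao20]{Yao20} L.~Yao. The Frobenius theorem for log-Lipschitz subbundles. arXiv:2004.07288 (2020).

\end{thebibliography}
\end{document}
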